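# Reusable Bellman Residuals for Learning Nash Equilibria in General-Sum Markov Games from Batch Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pérolat et al. bound what a player can gain by deviating from a joint strategy in terms of two Bellman residuals of the true game. The bound fails for empirical residuals when the strategy is chosen from the batch. We give a polynomial-time estimator of the residuals for which it survives. Consider a finite γ-discounted game with rewards in $[0,1]$ and $n$ independent transitions per state-action pair, and any learner that sees the sampled next states only through the estimator. With high probability, the bound holds at each of $T$ adaptively chosen candidates, with its original constant and an extra term $\tilde O((1-\gamma)^{-3/2}n^{-1/2})$. The size of the game and $T$ enter this term only through logarithms. As a result, polynomially many calls to any equilibrium solver suffice to learn a stationary ε-Nash equilibrium at the single-agent minimax rate, up to logarithms. The main tool answers adaptive queries on a finite set $Y$ to accuracy ε from $\tilde O(\varepsilon^{-2}\log|Y|\log T)$ samples.

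## 1 Introduction

Pérolat et al. [2017] reduce the search for a Nash equilibrium of a general-sum Markov Game (MG) to the minimization of two Bellman residuals per player. Their main theorem says that small residuals in $L_p$-norm give a weak ε-Nash equilibrium. These residuals depend on the true dynamics, so a batch learner has to estimate them. The objective is non-convex, and an optimizer evaluates it many times on the same data, choosing each candidate in view of earlier evaluations. The theorem does not cover the values seen by such an optimizer.

One remedy is uniform convergence. Cui and Du [2022] treat tabular finite-horizon games this way, and pay an extra factor equal to the number of states for covering all value functions. Zhang et al. [2023] treat discounted games under Bellman completeness, and pay for the log-cardinality of their value and strategy classes. Both need only unilateral coverage of one equilibrium, an aspect we do not improve. With one player, planning in the empirical model is already minimax optimal [Zurek and Chen, 2026]. Subramanian et al. [2021, Theorems 2 and 3] state similar guarantees for every equilibrium of an empirical general-sum game. Example 1 below shows that such a statement needs a number of samples per pair proportional to the number of states.

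A second remedy is adaptive data analysis [Dwork et al., 2015]. To answer $T$ adaptive queries on a set $Y$ to accuracy ε, the best sample sizes we know of are $\tilde O(\sqrt T/\varepsilon^2)$ and $\tilde O(\sqrt{\log|Y|}\log T/\varepsilon^3)$ [Bassily et al., 2016]. The second is optimal among mechanisms that must also stay close to the empirical means [Lyu and Talwar, 2025]. One therefore loses a power of $T$ or a power of $1/\varepsilon$.

We build an estimator that loses neither, by letting it depart from the empirical means. It turns the theorem of Pérolat et al. into a bound on observable residuals, valid along the whole path of an arbitrary optimizer. Sections 2 and 3 fix notation and show how empirical residuals fail. Section 4 constructs the estimator and proves the main theorem. Section 5 derives a reduction from learning to planning, and a version for games much larger than the batch.

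## 2 Background

An $N$-player MG has a finite state space $S$, finite action sets, rewards $r^i(s,\mathbf a)\in[0,1]$, a kernel $P(s'|s,\mathbf a)$ and a discount $\gamma\in[0,1)$. Let $X$ be the set of pairs $x=(s,\mathbf a)$ of a state and a joint action, and let $H=1/(1-\gamma)$. We write $Pv(x)=\sum_{s'}P(s'|x)v(s')$, and $d(h)$ for the integral of $h$ against a measure $d$. Functions on $S$ are also read as functions on $X$.

Joint strategies $\pi=(\pi^i,\pi^{-i})$ are stationary, and the players randomize independently. The two Bellman operators of player $i$ are
$$\mathcal T^i_\pi v=\mathbb E_{\mathbf a\sim\pi}[r^i+\gamma Pv],\qquad \mathcal T^{*i}_{\pi^{-i}}v=\max_{a^i}\mathbb E_{a^{-i}\sim\pi^{-i}}[r^i+\gamma Pv].$$
Let $d^\pi_s(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(x_t=x\mid s_0=s,\pi)$. The value of $\pi$ is $v^i_\pi(s)=Hd^\pi_s(r^i)$. For every $u:S\to\mathbb R$, telescoping gives
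$$d_s^\pi(u-\gamma Pu)=(1-\gamma)u(s),\tag{1}$$
and hence
$$v^i_\pi(s)-u(s)=Hd^\pi_s(r^i+\gamma Pu-u).\tag{2}$$

A batch consists of $k$ tuples $(x_j,(r^i(x_j))_i,s'_j)$. Given all the $x_j$, the next states are independent, with $s_j'\sim P(\cdot|x_j)$. Let $n(x)$ be the number of occurrences of $x$, and let $n_{\min}=\min_x n(x)$. Except in Section 5.2, we condition on the $x_j$. Running times count real arithmetic operations and exponentials.

## 3 Weak ε-Nash Equilibrium and Empirical Residuals

Let $\pi^{(i)}=(\pi^i_*,\pi^{-i})$, where $\pi^i_*$ is a best response to $\pi^{-i}$ from every state. The gain from deviating is $G^i_\pi=v^i_{\pi^{(i)}}-v^i_\pi\in[0,H]$. For distributions $\mu$ on states and $\rho$ on players, and $1\le p<\infty$, put
$$\|G\|_{\mu,\rho,p}=\Big(\sum_i\rho(i)\,\mu(|G^i|^p)\Big)^{1/p}.$$

**Definition 1.** The strategy $\pi$ is an ε-Nash equilibrium if $G^i_\pi(s)\le\varepsilon$ for all $i$ and $s$. It is a weak ε-Nash equilibrium if $\|G_\pi\|_{\mu,\rho,p}\le\varepsilon$.

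The residuals of a candidate $(\pi,v)$ are $\Delta^{*i}=\mathcal T^{*i}_{\pi^{-i}}v^i-v^i$ and $\Delta^i=\mathcal T^i_\pi v^i-v^i$. For a distribution $\nu$ on $S$, let
$$f_{\nu,\rho,p}=\sum_i\rho(i)\,\nu\big(|\Delta^{*i}|^p+|\Delta^i|^p\big).$$
Let $C_\infty(\mu,\nu)$ be the least $C$ such that $\sum_s\mu(s)d^\pi_s(h)\le C\nu(h)$ for all $\pi$ and all $h\ge0$. We assume it is finite wherever it appears. With $1/p+1/p'=1$, the theorem of Pérolat et al. reads
$$\|G_\pi\|_{\mu,\rho,p}\le 2^{1/p'}H\,C_\infty(\mu,\nu)^{1/p}f_{\nu,\rho,p}^{1/p}.\tag{3}$$

We will reuse the last step of their argument. Suppose that, for all $i$ and $s$,
$$G^i_\pi(s)\le H\big[d_s^{\pi^{(i)}}(|h^{*i}|)+d^\pi_s(|h^i|)\big]+U^i(s).$$
Then Minkowski's inequality, the bound $(a+b)^p\le2^{p-1}(a^p+b^p)$ and Jensen's inequality give
$$\|G_\pi\|_{\mu,\rho,p}\le 2^{1/p'}H\,C_\infty(\mu,\nu)^{1/p}\Big(\sum_i\rho(i)\,\nu(|h^{*i}|^p+|h^i|^p)\Big)^{1/p}+\|U\|_{\mu,\rho,p}.\tag{4}$$
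The definition of $C_\infty$ and inequality (4) apply equally when $\nu$ and the functions $h$ live on $X$.

Empirical residuals cannot be substituted in (3).

**Example 1.** At a root state with no reward, player 1 chooses between two actions. The safe action leads to an absorbing state that pays him $1/2$ per step. The risky action leads to one of $4n$ absorbing leaves, uniformly at random. At each leaf, player 2 decides whether player 1 receives 1 or 0. Her own reward is always 0.

Draw $n$ samples per pair. Let player 1 take the risky action, and let player 2 pay exactly at the leaves that were observed after it. This is an equilibrium of the empirical game, so all empirical residuals vanish at its empirical values. In the true game a paying leaf is reached with probability at most $1/4$. Player 1 therefore gains at least $\gamma H/4$ by deviating, although $n=(|S|-2)/4$.

## 4 Reusable Bellman Residuals in Markov Games

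We begin with a single unknown distribution $P$ on a finite set $Y$, observed through $n\ge1$ independent samples. An estimator publishes positive measures $q_0,q_1,\dots$ on $Y$. In round $t\le T$, an *analyst* submits a list of $M$ subsets of $Y$, and the estimator replies with $q_t$. The list may depend on $P$, on $q_0,\dots,q_{t-1}$, and on randomness independent of the samples.

Fix $\delta\in(0,1)$ and set
$$J=1+\lceil\log_2n\rceil,\quad m=\lfloor n/J\rfloor,\quad B=2\log(2n|Y|),\quad L=\log\frac{8TMJ^3}{\delta},$$
$$\theta=\frac1{4BJ},\qquad \alpha=\frac{8L}{\theta m}=\frac{32BJL}{m}.$$
Note that $J\le n$, $m\ge n/(2J)$, $B\ge1$ and $L\ge2$. Let $P_1,\dots,P_J$ be the empirical measures of $J$ disjoint blocks of $m$ samples, and let $P_0=0$. Let $\omega$ give mass $1/(n|Y|)$ to each point of $Y$. Define
$$w(z)=e^{\min(z,1/J)},\qquad\phi(z)=\int_0^zw.$$

The estimator has $J$ *levels*. Level $j$ stores a function $g_j:Y\to\mathbb R$, initially zero, and has the objective
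$$\Psi_j(g)=P_j(g)-P_{j-1}(\phi(g))-\omega(e^g).$$
The gradient of $\Psi_j$ at $g_j$ is $P_j-\tilde P_j$, where $\tilde P_j=w(g_j)P_{j-1}+e^{g_j}\omega$. Thus level $j$ imitates block $j$ by reweighting block $j-1$ and adding an explicit measure. The published measure is
$$q=\sum_{j=1}^JW_je^{g_j}\omega,\qquad\text{where }W_j=\prod_{l>j}w(g_l)\in(0,e].$$
It depends on the samples only through the functions $g_j$.

In each round the estimator visits the levels in the order $J,J-1,\dots,1$. At level $j$ it searches, in a fixed order, for a set $E$ of the current list and a step $\eta\in\{\pm2^{-2},\dots,\pm2^{-J-1}\}$ such that
$$\Psi_j(g_j+\eta W_j1_E)\ge\Psi_j(g_j)+\alpha .$$
If it finds one, it adds $\eta W_j1_E$ to $g_j$ and searches again. We call this a *correction*. When no correction is available it moves down one level. After level 1 it publishes $q$.

Several ingredients are borrowed. A public model that is updated when it fails a query is due to Hardt and Rothblum [2010]. Counting short transcripts comes from Dwork et al. [2015] and Blum and Hardt [2015], and checking one sample's guesses against another from Rogers et al. [2020]. The objective is a variational form of a divergence [Nguyen et al., 2010], and Step 3 below is an offset inequality in the spirit of Liang et al. [2015]. The telescoping recalls the difference estimators of Woodruff and Zhou [2021]. The new point is that the number of corrections decays geometrically with the level, so that the last block never influences the output.

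**Lemma 1.** *The estimator makes fewer than $n$ corrections and uses $O((TJ+n)MJ|Y|)$ operations. For every analyst, with probability at least $1-\delta$, every set $E$ submitted in any round $t\le T$ satisfies*
$$\big|\sqrt{q_t(E)}-\sqrt{P(E)}\big|\le\sqrt\lambda,\qquad\lambda=\frac{2^{12}BJ^4L}{n}.\tag{5}$$

*Proof.* **Step 1: deterministic bounds.** At all times $\Psi_j(g_j)\ge\Psi_j(0)=-1/n\ge-1$. Put $z=\max g_j$. Since $\phi\ge-1$,
$$\frac{e^z}{n|Y|}\le\omega(e^{g_j})\le z+2\le2e^{z/2}.$$
Hence $g_j\le B$, $\omega(e^{g_j})\le B+2$ and $\Psi_j(g_j)\le B+1$. Each level thus makes at most $(B+2)/\alpha$ corrections, and the total is at most $3BJ/\alpha<n$. There are at most $TJ+n$ searches, each costing $O(MJ|Y|)$.

**Step 2: $q_t$ agrees with the last block.** Consider the end of a round, a nonempty set $E$ of its list, and a level $j$. Neither $g_j$ nor $W_j$ has changed since level $j$ finished its search. Put $h=W_j1_E$, $a=P_j(h)$ and $b=\tilde P_j(h)$. By Step 1, $0<b\le e(e+B+2)\le16B$.

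Since $\log w$ is nondecreasing and 1-Lipschitz, $\phi(z+u)-\phi(z)\le w(z)(e^u-1)$ for all real $z,u$. Also $e^u-1\le u+u^2$ for $|u|\le1$. No correction is available, so every allowed step satisfies
$$\alpha>\Psi_j(g_j+\eta h)-\Psi_j(g_j)\ge\eta a-\tilde P_j(e^{\eta h}-1)\ge\eta(a-b)-3\eta^2b.$$
Let $\eta_*=\min\{1/4,\sqrt{\alpha/(3b)}\}$. As $\alpha/(3b)\ge1/n$, we have $\eta_*\ge1/(4n)\ge2^{-J-1}$. So there is an allowed step with $\eta(a-b)\ge0$ and $|\eta|\in(\eta_*/2,\eta_*]$. It gives
$$|a-b|\le 2\alpha/\eta_*+3\eta_*b\le8\alpha+3\sqrt{3\alpha b}.$$
It follows that $|\sqrt a-\sqrt b|\le7\sqrt\alpha$. This is immediate if $\sqrt a+\sqrt b\le7\sqrt\alpha$. Otherwise, divide by $\sqrt a+\sqrt b$ and use $8/7+3\sqrt3<7$.

Now define $R_j=W_jP_j+\sum_{l>j}W_le^{g_l}\omega$, so that $R_J=P_J$ and $R_0=q_t$. Since $W_{j-1}=W_jw(g_j)$, we have $R_j(E)=a+c$ and $R_{j-1}(E)=b+c$ for a common $c\ge0$. Adding $c$ can only bring the square roots closer. Summing over $j$ gives
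$$\big|\sqrt{q_t(E)}-\sqrt{P_J(E)}\big|\le7J\sqrt\alpha.\tag{6}$$

**Step 3: a fixed function has a small objective.** We claim that
$$e^{\theta z}+e^{-\theta\phi(z)}\le2\qquad\text{for all }z\le B.$$
The derivative of the left side has the sign of $\theta(z+\phi(z))-\min(z,1/J)$. For $z\le0$ this is nonnegative, because $\phi(z)\ge z$ and $\theta\le1/2$. For $0\le z\le B$ it is nonpositive, because $\phi(z)\le3z$ and $4\theta z=z/(BJ)\le\min(z,1/J)$. The maximum is therefore at $z=0$, which proves the claim.

For a fixed $g\le B$, the arithmetic-geometric mean inequality now gives $P(e^{\theta g})P(e^{-\theta\phi(g)})\le1$. By independence of the samples and Markov's inequality, for $j\ge2$ and $y>0$,
$$\Pr\big[P_j(g)-P_{j-1}(\phi(g))>y\big]\le e^{-\theta my}.\tag{7}$$

**Step 4: the corrections decay geometrically.** Fix the analyst's randomness, and extend its rule arbitrarily to all sequences of measures. Label each correction by its round, its level, the position of its set in the list, and its step. There are $D=2TMJ^2$ labels. A *script* is a finite sequence of labels.

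Fix $j\ge2$. The *replay* of a script $\Sigma$ is the following variant of the interaction. Levels $l\le j-2$ search as usual, and they terminate by Step 1. Levels $l\ge j-1$ do not search. They apply the corrections of $\Sigma$ labelled with the current round and level. Let $g^\Sigma$ be the final value of $g_j$ in the replay.

The replay reads only blocks $1,\dots,j-2$, so $g^\Sigma$ is independent of blocks $j-1$ and $j$. Apply (7) conditionally on the earlier blocks, and take a union bound over $j$ and $\Sigma$. Outside an event of probability at most $J\sum_{\ell\ge1}(De^{-L})^\ell\le\delta/3$, every $j\ge2$ and every nonempty script with $g^\Sigma\le B$ satisfy
$$P_j(g^\Sigma)-P_{j-1}(\phi(g^\Sigma))\le\frac{|\Sigma|L}{\theta m}=\frac{\alpha|\Sigma|}8.\tag{8}$$

Assume (8). Let $K_j$ be the number of corrections of the actual run at levels $j$ and above, with $K_{J+1}=0$. Take for $\Sigma$ the record of the actual corrections at levels $j-1$ and above, which has length $K_{j-1}$. By induction on the steps of the run, its replay reproduces the run. Hence $g^\Sigma$ is the final $g_j$, which is at most $B$. If $K_{j-1}\ge1$, then
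$$\alpha(K_j-K_{j+1})\le\Psi_j(g_j)+\frac1n\le\frac{\alpha K_{j-1}}8+\frac1n\le\frac{\alpha K_{j-1}}4.$$
So $K_j\le K_{j+1}+K_{j-1}/4$ for $2\le j\le J$, and this is trivially true when $K_{j-1}=0$. Starting from $K_{J+1}\le K_J/2$, downward induction gives $K_j\le K_{j-1}/2$. Therefore $K_J\le2^{1-J}K_1<1$, and level $J$ makes no correction.

**Step 5: the last block is fresh.** Consider the run in which level $J$ is switched off. Its $TM$ sets are independent of block $J$. Chernoff's bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ for Bernoulli laws show that they all satisfy
$$\big|\sqrt{P_J(E)}-\sqrt{P(E)}\big|\le\sqrt{L/m},$$
except with probability $2TMe^{-L}\le\delta/4$. When $K_J=0$, this run is the actual one. Together with (6), the total error is then at most $8J\sqrt\alpha\le\sqrt\lambda$. ∎

With $M=1$, Lemma 1 estimates $T$ adaptively chosen probabilities to accuracy ε from $\tilde O(\varepsilon^{-2}\log|Y|\log(T/\delta))$ samples. Next we pass from sets to expectations. The *level sets* of $u:Y\to\mathbb R$ are the sets $\{u\ge u(y)\}$ and $\{u\le u(y)\}$ for $y\in Y$.

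**Lemma 2.** *Let $u:Y\to[0,1]$, and let $q$ be a positive measure with $|\sqrt{q(E)}-\sqrt{P(E)}|\le\sqrt\lambda$ for all level sets $E$ of $u$. Then:*

*(a) $|\sqrt{q(u)}-\sqrt{P(u)}|\le\sqrt\lambda$.*

*(b) If $0<\lambda\le1$ and $20\lambda\log(e/\lambda)\le\beta\le1$, then $\bar q=q/q(Y)$ satisfies*
$$|\bar q(u)-P(u)|\le\sqrt{\beta\,\mathrm{Var}_P(u)}+\beta.$$

*Proof.* Part (a) is the triangle inequality in $L_2[0,1]$ for the functions $z\mapsto\sqrt{q(u>z)}$ and $z\mapsto\sqrt{P(u>z)}$.

For (b), put $h=u-\bar q(u)$, so that $q(h)=0$ and $|h|\le1$. On level sets, $|q(E)-P(E)|\le2\sqrt{\lambda P(E)}+\lambda$. Integrating over the sets $\{h>z\}$ and $\{h<-z\}$ gives
$$|P(h)|\le2\sqrt{2\lambda}\int_0^1\sqrt{P(|h|>z)}\,dz+2\lambda.$$
The integral over $[0,\sqrt\lambda]$ is at most $\sqrt\lambda$. By Cauchy–Schwarz with weight $2z$, the rest is at most $(\frac14\log(1/\lambda)P(h^2))^{1/2}$. Hence $|P(h)|\le\frac12\sqrt{\beta P(h^2)}+\beta/4$. Substitute $\sqrt{P(h^2)}\le\sqrt{\mathrm{Var}_P(u)}+|P(h)|$ and rearrange. ∎

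We return to the game. In round $t\le T$, a *learner* proposes a joint strategy $\pi_t$ and values $v_t^i:S\to[0,H]$. For each $x$ with $n(x)\ge1$, we run one copy of the estimator on the next states observed at $x$, with $Y=S$, $M=2N|S|$ and failure probability $\delta/|X|$. Each copy receives the level sets of $v^1_t,\dots,v^N_t$. Its normalized output is published as $\hat P_t(\cdot|x)$, and we put $\hat r^i(x)=r^i(x)$. At unobserved pairs, $\hat P_t(\cdot|x)$ is uniform and $\hat r^i(x)=0$.

The learner may be randomized, may use any strategy and value spaces, and may even know the true game. The only restriction is that it sees the sampled next states through $\hat P_0,\hat P_1,\dots$ alone.

Let $\hat\Delta^{*i}_t$, $\hat\Delta^i_t$ and $\hat f_{t,\nu,\rho,p}$ be the residuals and the objective of $(\pi_t,v_t)$ in the published game $(\hat P_t,\hat r)$. For a large enough absolute constant $c_0$, put
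$$\Lambda=c_0\log^5(2k)\,\log(2kN|X|)\,\log\frac{2kTN|X|}\delta,\qquad\beta(x)=\min\Big\{1,\frac\Lambda{n(x)}\Big\},$$
$$\kappa^i_t(s)=\max\big\{d_s^{\pi_t}(\beta),\,d_s^{\pi_t^{(i)}}(\beta)\big\}\le\frac{\Lambda}{n_{\min}}.$$

**Theorem 1.** *The procedure runs in time polynomial in $k,T,N,|X|$, and $\hat P_t\neq\hat P_{t-1}$ in fewer than $k$ rounds. For every learner as above, with probability at least $1-\delta$, the following hold in all rounds $t\le T$.*

*(i) For every player $i$ and state $s$,*
$$G^i_{\pi_t}(s)\le H\Big[d_s^{\pi_t^{(i)}}(|\hat\Delta_t^{*i}|)+d_s^{\pi_t}(|\hat\Delta_t^i|)\Big]+6\sqrt{H^3\kappa^i_t(s)}.$$

*(ii) For all $\mu,\nu,\rho$ and $1\le p<\infty$,*
$$\|G_{\pi_t}\|_{\mu,\rho,p}\le2^{1/p'}H\,C_\infty(\mu,\nu)^{1/p}\,\hat f_{t,\nu,\rho,p}^{\,1/p}+6H^{3/2}\|\sqrt{\kappa_t}\|_{\mu,\rho,p},$$
*and the last term is at most $6\sqrt{H^3\Lambda/n_{\min}}$.*

*(iii) At every state, $\hat\Delta^{*i}_t$ and $\hat\Delta^i_t$ are within $3H\sqrt{\Lambda/n_{\min}}$ of the true residuals of $(\pi_t,v_t)$.*

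*Proof.* The first sentence follows from Lemma 1 and $\sum_xn(x)=k$.

Fix $x$ and condition on the samples at all other pairs. The learner and the other copies together form an analyst for the copy at $x$. By a union bound, (5) holds for all copies with probability at least $1-\delta$. We work on this event.

Fix $t$ and $i$ and drop them from the notation. Put $\xi=Pv-\hat Pv$ and $\sigma^2=P(v^2)-(Pv)^2$. The copy at $x$ has $\lambda\ge1/k$, and the choice of $c_0$ ensures $20\lambda\log(ek)\le\Lambda/n(x)$. If $\beta(x)<1$, Lemma 2(b) applied to $v/H$ gives, at $x$,
$$|\xi|\le\sqrt{\beta\sigma^2}+H\beta,\qquad|r-\hat r|\le\beta.\tag{9}$$
If $\beta(x)=1$, these bounds are trivial. Since $\sigma\le H/2$, (iii) follows.

For (i), fix $s$ and let $\pi'$ be $\pi$ or $\pi^{(i)}$. Let $\Delta'$ be $\hat\Delta$ in the first case and $\hat\Delta^*$ in the second. Write $\hat{\mathcal T}$ for the operators of the published game. In both cases $\hat{\mathcal T}_{\pi'}v-v\le\Delta'$, with equality in the first. Put
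$$d=d^{\pi'}_s,\qquad b=d(|\Delta'|),\qquad\mathcal E=\gamma\, d(|\xi|),\qquad\tau=\sqrt{H\kappa(s)}.$$
Since $G\le H$, we may assume that $\tau\le1/6$ and that $b\le1$ in both cases.

We use a total variance argument, as in Azar et al. [2013]. Let $z=\gamma\,\mathbb E_{\mathbf a\sim\pi'}Pv$, a function from $S$ to $[0,H]$. Identity (1) for $v^2$ and Jensen's inequality give
$$\gamma^2d(\sigma^2)\le d(v^2-z^2)\le2H\,d((v-z)_+).$$
Identity (1) for $v$ gives $d(v-z)\le1$. Since $\hat r\ge0$, we also have $z-v\le|\Delta'|+\gamma\,\mathbb E_{\mathbf a\sim\pi'}|\xi|$. Hence
$$d((v-z)_+)=d(v-z)+d((z-v)_+)\le2+\mathcal E.$$
By (9) and Cauchy–Schwarz,
$$\mathcal E\le\tau\sqrt{4+2\mathcal E}+\tau^2\le\tau(2+\mathcal E/2)+\tau^2,$$
so $\mathcal E\le26\tau/11$. Moreover $d(|r-\hat r|)\le\tau^2\le\tau/6$. Identity (2) now yields
$$\big|v_{\pi'}(s)-v(s)-H\,d(\hat{\mathcal T}_{\pi'}v-v)\big|\le3H\tau.$$
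Subtracting the case $\pi'=\pi$ from the case $\pi'=\pi^{(i)}$ proves (i). Finally, (i) and (4) give (ii). ∎

Part (ii) is inequality (3), with the same constant, for an objective that can be computed from the batch. By (iii), it reduces to (3) for values in $[0,H]$ as $\Lambda/n_{\min}\to0$. The extra term does not depend on the learner's approximation spaces. Through $\kappa_t$, it charges a poorly sampled pair only in proportion to how often $\pi_t$ or a best response visits it.

## 5 The Batch Scenario

### 5.1 Unknown Stochastic Dynamics

A *solver* takes a fully specified game and returns a pair $(\pi,v)$ with values in $[0,H]$. In round $t$, call it on $(\hat P_{t-1},\hat r)$ and submit its answer. Stop as soon as $\hat P_t=\hat P_{t-1}$, and output $\pi_t$. Use $T=k$.

**Corollary 1.** *For every solver, this loop stops after at most $k$ calls and polynomial additional work. With probability at least $1-\delta$, its output satisfies Theorem 1 with the residuals that the solver attained in its last call. In particular, if these are at most $\zeta$ in sup norm, the output is an ε-Nash equilibrium with*
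$$\varepsilon=2H\zeta+6\sqrt{H^3\Lambda/n_{\min}}.$$

*Proof.* The published kernel changes in fewer than $k$ rounds. In the stopping round, the game in which Theorem 1 measures the residuals is the game that the solver was given. ∎

Stationary equilibria exist [Fink, 1964], so $\zeta=0$ is attainable. With equal counts, $k=\tilde O(|X|H^3/\varepsilon^2)$ samples then suffice for every $\varepsilon\in(0,H]$. This cannot be improved beyond logarithms, even for $N=1$. Indeed, for $\gamma\ge1/2$, at least two states and three actions, $\varepsilon\le H/54$ and $\delta\le1/4$, any method with fixed counts needs $k=\Omega(|X|H^3\varepsilon^{-2}\log(|X|/(8\delta)))$ [Zurek and Chen, 2026].

Computing an equilibrium is PPAD-hard in general [Deng et al., 2021]. The corollary shows that learning at this rate adds only polynomial overhead to that cost, whichever equilibria the solver selects.

### 5.2 Large Games

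When $k\ll|X|$, most pairs are unobserved. Following Pérolat et al., we then use $Q$-functions and residuals evaluated on single transitions. Assume the $x_j$ are i.i.d. from a distribution $\nu$ on $X$, and fix $\rho$ and $p$. For a candidate $(\pi,Q)$ with $Q^i:X\to[0,H]$, put $V^i=\mathbb E_{\mathbf a\sim\pi}Q^i$ and $V^{*i}=\max_{a^i}\mathbb E_{a^{-i}\sim\pi^{-i}}Q^i$. Define
$$\ell(i,x,r,s')=|r+\gamma V^{*i}(s')-Q^i(x)|^p+|r+\gamma V^i(s')-Q^i(x)|^p\in[0,2H^p],$$
$$F(\pi,Q)=\big(\mathbb E\,\ell(i,x,r^i(x),s')\big)^{1/p},\qquad i\sim\rho,\ x\sim\nu,\ s'\sim P(\cdot|x).$$
For deterministic dynamics, $F^p$ is the residual objective on $Q$-functions of Pérolat et al. For stochastic dynamics it is an upper bound on that objective, and it need not vanish at an equilibrium.

Attach an independent index $i_j\sim\rho$ to each sample, and round $r^{i_j}(x_j)$ down to a multiple of $1/k$. Run a single copy of the estimator on the resulting tuples, which lie in
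$$Y=\{1,\dots,N\}\times X\times\{0,\tfrac1k,\dots,1\}\times S.$$
In round $t$, submit the level sets of the loss $\ell_t$ of the current candidate, and report $\hat F_t=\min\{2H^p,q_t(\ell_t)\}^{1/p}$.

**Theorem 2.** *Let $\epsilon_k=6H(\Lambda/k)^{1/\max(p,2)}$. Consider any learner that sees the i.i.d. batch only through the published measures. With probability at least $1-\delta$, in all rounds $t\le T$, we have $|\hat F_t-F(\pi_t,Q_t)|\le\epsilon_k$ and*
$$\|G_{\pi_t}\|_{\mu,\rho,p}\le2^{1/p'}H\,C_\infty(\mu,\nu)^{1/p}\,(\hat F_t+\epsilon_k)+\|V^*_t-V_t\|_{\mu,\rho,p}.$$

*Proof.* Lemma 1 applies with $M=2|Y|$ and $\lambda\le\Lambda/k$. Let $u=\ell_t/(2H^p)$. Put $a=\sqrt{\min\{1,q_t(u)\}}$, and let $b$ be the square root of the mean of $u$ under the law of the rounded tuples. Lemma 2(a) gives $|a-b|\le\sqrt\lambda$. Since $a,b\in[0,1]$, the difference $|a^{2/p}-b^{2/p}|$ is at most $\lambda^{1/p}$ for $p\ge2$, and at most $2\sqrt\lambda$ for $p\le2$. Multiply by $2^{1/p}H$. By Minkowski's inequality, rounding changes $F$ by at most $2/k$. This proves the first claim.

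For the second, drop $t$. We have $d^\pi_s(Q^i)=d^\pi_s(V^i)$ and $d_s^{\pi^{(i)}}(Q^i)\le d_s^{\pi^{(i)}}(V^{*i})$. Applying (2) to $V^{*i}$ and to $V^i$ gives
$$G^i_\pi(s)\le V^{*i}(s)-V^i(s)+Hd_s^{\pi^{(i)}}(r^i+\gamma PV^{*i}-Q^i)-Hd_s^\pi(r^i+\gamma PV^i-Q^i).$$
Now apply (4). By Jensen's inequality over $s'$, the sum that appears there is at most $F^p$. ∎

The term $\|V^*_t-V_t\|_{\mu,\rho,p}$ is computed without data. For $p=2$, a batch of size $\tilde O(H^2/\epsilon^2)$ tracks $F$ to accuracy $\epsilon$ throughout the optimization, with only logarithmic dependence on $|X|$, $N$ and $T$. The running time remains polynomial in $|X|$.

## 6 Conclusion

The Bellman residual bound for general-sum MGs can be made valid on a fixed batch at every step of an adaptive optimizer, at a logarithmic cost in the number of steps. This gives a polynomial reduction from learning a stationary equilibrium at the single-agent minimax rate, up to logarithms, to solving known games. The results require independent transitions and a learner that reaches them only through the estimator. The constants and logarithmic factors have not been optimized. Two questions remain open: whether a similar reduction exists under unilateral coverage of a single equilibrium, and which structured games allow the estimator to run without enumerating the states.
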